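# Gradient Method for Continuous Influence Maximization When the Most Influential Nodes Are Out of Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous influence maximization with budget saving (CIM-BS) selects a mix of $d$ marketing strategies to balance influence spread against cost. Its known sampling bounds assume that some feasible mix is as influential as the best single node. We ask whether this assumption is needed. If triggering sets can only be sampled, it is: a sparse network with $n$ nodes and two strategies may require $\Omega(n^2)$ samples. If their distributions are given explicitly, as in the independent cascade and linear threshold models, it is not. For independent strategy activation with 1-norm or 2-norm cost, we obtain a $(1-1/e-\varepsilon)$-approximation in time $\tilde O(\min\{d,\bar k\}/\varepsilon^4)$ times the input size, where $\bar k$ bounds the expected number of successful seeding attempts. We also treat general activation functions and convex costs. Our sampler applies multilevel splitting to reverse searches. It also estimates the influence of every node within a factor $1\pm\varepsilon$ in nearly linear total time.

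## 1 Introduction

In influence maximization, a marketer chooses seed nodes in a network with $n$ nodes and $m$ edges so as to start a large cascade [2]. In the continuous version, the marketer chooses a strategy mix $x\in\mathbb R_+^d$, which makes each node $v$ a seed with probability $h_v(x)$. Chen, Zhang and Zhao [1] add a reward for unspent budget and call the resulting problem CIM-BS. They solve it by running gradient methods on a sample of reverse reachable (RR) sets.

Their sampling cost is $\tilde O(d(m+n)/\varepsilon^2)$ under the following hypothesis (Assumption 2 of [1], also made in [5]):

$$\text{some feasible mix has influence at least that of the best single node.}\tag{A}$$

In the classical problem (A) is automatic, because any node can be a seed. With marketing strategies it can fail: a coupon campaign may be profitable and still have almost no chance of recruiting a celebrity. Reverse searches then spend most of their time on nodes that the campaign rarely reaches, and the sampling cost can grow by a factor of order $n$. Forward simulation avoids those nodes, but evaluates only one candidate solution at a time.

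In this paper we ask whether (A) is needed for a running time nearly linear in the network size. The answer depends on how the diffusion model is given. With only a sampler for triggering sets, quadratically many samples may be necessary. With explicit probabilities, (A) can be dropped.

Our sampler groups nodes into levels by influence. A reverse search is duplicated when it descends a level, and the extra copy is discarded when it climbs back. In one round of searches, each node is then processed at most once in expectation, however influential it is. The difficulty is variance, since the copies share their history and a search may cross the same level many times. We control it with a maximal inequality for the triggering model (Lemma 2).

Our contributions are the following.

- **(a)** We estimate the influence of all nodes with relative error $\varepsilon$ in time $\tilde O((m+n)/\varepsilon^2)$ in any explicit triggering model (Theorem 1).
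- **(b)** We construct a weighted coverage estimator whose cost does not depend on the influence scale at which it must be accurate (Theorem 2).
- **(c)** We approximate CIM-BS within $1-1/e-\varepsilon$, without (A) and without Lipschitz or smoothness constants (Theorems 3 and 4).
- **(d)** We prove a lower bound for sampler access that is tight up to logarithmic factors (Theorem 5).

For example, the personalized marketing scenario of [1] has $d=n$ and activation curve $2x-x^2$. With a 1-norm budget $k\ge1$, our time is $\tilde O(k(m+n)/\varepsilon^4)$. The worst-case bound in [1] for the same ratio is $\tilde O(n^6(m+n)/\varepsilon^4)$, under (A). All proofs are in the appendix.

**Related works.** Reverse influence sampling is due to Borgs et al. [3], and we borrow the halving search for the optimum from [4]. Chen, Wu and Yu [5] extend it to strategies on a lattice, under (A). Seddighin [6] and Zhang [7] recently obtained nearly linear time independent of the budget. They treat the classical problem, in which every node may be a seed.

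Reachability sketches [8, 9] give relative error for all nodes of a fixed graph, or of a fixed list of sampled graphs. Sadeh, Cohen and Kaplan [10] note that $\Omega(n)$ sampled graphs may be needed for relative error in the underlying model. Their oracles therefore allow an additive error proportional to the best single-node influence. We know of no earlier subquadratic worst-case bound for the task in (a).

Our splitting rule is the RESTART method of rare-event simulation [11, 12]. What we add is the choice of levels and search order, and a worst-case analysis. Lemma 2 is an analogue, with a logarithmic loss, of the Kozma–Nitzan inequality for undirected percolation [13], which was proved in 2026 (see [14, 15]). We do not use that result. Our proof follows Burkholder's method for martingale transforms [16], and our tail bound uses the classical energy inequality [17].

The optimization step is a form of continuous greedy [18, 19]. Mitra, Feldman and Karbasi [20] already obtain the ratio $1-1/e$ for a smooth DR-submodular plus concave objective, given gradient oracles. Our improvement is in the running time and the hypotheses.

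## 2 Preliminary and Model

In the *triggering model*, each node $v\in V$ independently draws a set $T_v$ of in-neighbors, and the edges $(u,v)$ with $u\in T_v$ are *live*. We write $S\to A$ if a live path, possibly of length zero, leads from $S$ to $A$. The influence $\sigma(S)$ is the expected number of nodes reachable from $S$. The RR set $R_t$ consists of the nodes that reach $t$.

For $y\in[0,1]^V$, let $S\sim y$ contain each $v$ independently with probability $y_v$. Define

$$\psi_y(R)=1-\prod_{v\in R}(1-y_v),\qquad F(y)=\mathbb E_{S\sim y}\,\sigma(S)=\sum_{t\in V}\mathbb E\,\psi_y(R_t).$$

The activation functions $h_v:\mathbb R_+^d\to[0,1]$ are continuous, monotone and DR-submodular. The last condition means that the gain from raising a coordinate does not increase with the starting point. The influence of a mix is $g(x)=F(h(x))$.

**Definition 1 (CIM-BS [1]).** Given a convex domain $\mathcal D\subseteq\mathbb R^d_+$, a continuous convex cost $c$, a budget $k>0$ and $\lambda\ge0$, let $\mathcal P=\{x\in\mathcal D:c(x)\le k\}$ and $s(x)=\lambda(k-c(x))$. The task is to maximize $g+s$ over $\mathcal P$.

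We assume that $\mathcal P$ is nonempty and compact, and write $\mathrm{OPT}$ for the maximum. Under *independent strategy activation*, $h_v(x)=1-\prod_j(1-q_{v,j}(x_j))$, where each $q_{v,j}:\mathbb R_+\to[0,1]$ is continuous, nondecreasing and concave.

**Definition 2 (Access to the model).**

- Under *explicit access*, $T_v$ is the union of the outcomes of independent lotteries. A lottery is given as a list of nonempty sets with their probabilities, and yields $\emptyset$ with the remaining probability. Here $m$ is the total size of the listed sets, and we put $N=m+n$.
- Under *sampler access*, we can draw $T_v$ in time $O(1+\mathrm{indeg}(v))$, and we know $p>0$ such that each $\Pr[u\in T_v]$ is either $0$ or at least $p$. We put $N=(m+n)/p$.

The independent cascade model has one lottery per edge, and the linear threshold model has one per node. In both, $m$ is the number of edges.

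We use two known facts. First, $x\mapsto\psi_{h(x)}(R)$ is monotone and DR-submodular [5]. Second, a continuous, nonnegative, monotone DR-submodular function $f$ is concave along nonnegative directions [19], so $f(tx)\le tf(x)$ for $t\ge1$. If $f$ is differentiable, then $\nabla f$ is coordinatewise nonincreasing and

$$\langle\nabla f(x+u),u\rangle\le f(x+u)-f(x)\le\langle\nabla f(x),u\rangle\qquad(u\ge0).\tag{1}$$

Throughout, $n\ge2$, $m\ge1$, $0<\varepsilon\le1$, $0<\delta\le1/2$ and $\ell\ge1$. Arithmetic has unit cost, and $\tilde O$ hides factors polylogarithmic in $n,m,d,1/\varepsilon$.

## 3 Gradient Method with Split Reverse Influence Sampling

Section 3.1 gives two properties of the diffusion model. Section 3.2 builds the estimator, and Section 3.3 optimizes it.

### 3.1 Properties of the Triggering Model

We first replace each rare choice by a short sequence of fair coin tosses. This is the only step that uses explicit access.

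**Lemma 1.** In time $\tilde O(m+n)$ we can pass to a triggering model on $V'\supseteq V$, in which influence counts only the nodes of $V$, such that:

- **(a)** It has $\tilde O(m+n)$ nodes and edges, and $T_v$ can be drawn in time $O(1+\mathrm{indeg}(v))$.
- **(b)** $\sigma(v)\ge2^{-b}$ for all $v\in V'$, and $\sigma(u)\ge p\,\sigma(v)$ whenever $\Pr[u\in T_v]>0$.
- **(c)** The influence of each $S\subseteq V$ is between $1-\varepsilon/3$ and $1$ times its original value.

Under explicit access, $p=1/2$ and $b=\lceil\log_2(3nm/\varepsilon)\rceil$. Under sampler access, the model is unchanged and $b=0$.

The next lemma says that a seed set of small influence is unlikely to reach any node of large influence.

**Lemma 2 (Maximal inequality).** Consider any triggering model in which influence counts the reached nodes of a fixed target set. For every seed set $S$ and nonempty node set $A$,

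$$\Pr[S\to A]\cdot\min_{a\in A}\sigma(a)\le(10+4\ln|A|)\,\sigma(S).$$

One cannot simply stop the cascade when it first meets $A$, because the node it meets may owe its influence to edges already found dead.

Put $\kappa=10+4\ln|V'|$. Averaging Lemma 2 over $S\sim y$ gives

$$\Pr_{S\sim y}[S\to A]\le\kappa F(y)\big/\min_{a\in A}\sigma(a).\tag{2}$$

### 3.2 Sampling Framework Based on Splitting

Definition 3 and Lemmas 3–5 refer to the model produced by Lemma 1.

**Definition 3 (Levels).** Fix an integer *floor* $j_0$, and let $J=\max\{j_0,\lceil\log_2n\rceil\}$ and $L=J+b+1$. A level assignment gives each node an integer $\mathrm{lev}(v)\in[\max\{j_0,-b\},J]$. A node is *light* if its level is $j_0$, and *heavy* otherwise. The assignment is *valid* if $\sigma(v)\le2^{\mathrm{lev}(v)}$ for all $v$, and $\sigma(v)\ge2^{\mathrm{lev}(v)-2}$ for all heavy $v$.

A *state* $\omega=(O,Q)$ of a reverse search consists of the processed nodes $O$ and the pending nodes $Q$. Its level $\mathrm{lev}(\omega)$ is the least level in $Q$, or $\infty$ if $Q=\emptyset$. To *process* $v\in Q$, we move it to $O$, draw $T_v$ afresh, and add $T_v\setminus O$ to $Q$.

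A *move* produces a set of nodes called a *fragment*. Ties are broken in a fixed order.

- If $Q$ contains a light node, we process light nodes, including newly found ones, until none is pending. These nodes form the fragment.
- Otherwise we process one pending node of least level, which forms a fragment by itself.

The *plain search* repeats moves until $Q=\emptyset$. Started from $(\emptyset,\{t\})$, its fragments partition an RR set $R_t$. Counting the fragments separately overcounts only slightly, as the next lemma shows.

Let $\rho(y)=0$ if $y$ has a single nonzero entry, and $\rho(y)=\kappa F(y)/2^{j_0-1}$ otherwise. Let $\Psi_y(\omega)$ be the expected sum of $\psi_y(R)$ over the fragments $R$ of the plain search from $\omega$.

**Lemma 3.** If the levels are valid and $\rho(y)<1$, then

$$\Psi_y(O,Q)\le\frac{\Pr_{S\sim y}[S\to Q]}{1-\rho(y)},\qquad F(y)\le\sum_{t\in V}\Psi_y(\emptyset,\{t\})\le\frac{F(y)}{1-\rho(y)}.$$

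> **Algorithm 1: Split sampling**
>
> $\mathsf{Split}(j,\omega)$:
> 1. While $\mathrm{lev}(\omega)\le j$:
>    - If $\mathrm{lev}(\omega)=j$, make a move on $\omega$ and record its fragment with weight $2^j$.
>    - Otherwise run $\mathsf{Split}(j-1,\omega)$ twice independently from the same state. Keep the records of both calls, and replace $\omega$ by the state returned by the second.
> 2. Return $\omega$.
>
> $\mathsf{Root}(t)$:
> 1. Set $\omega\leftarrow(\emptyset,\{t\})$.
> 2. For $j=0,\dots,J$: set $\omega\leftarrow\mathsf{Split}(j,\omega)$, then stop with probability $1/2$.

A *round* runs $\mathsf{Root}(t)$ independently for every $t\in V$. After $K$ independent rounds, let $\mathcal R$ be the list of recorded fragments, and let $w_R$ be the recorded weight of $R$ divided by $K$. Define

$$\hat F(y)=\sum_{R\in\mathcal R}w_R\,\psi_y(R),\qquad\|\mathcal R\|=\sum_{R\in\mathcal R}|R|.$$

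**Lemma 4.** For any level assignment, $\mathbb E\hat F(y)=\sum_{t\in V}\Psi_y(\emptyset,\{t\})$. In one round, node $v$ is processed $\sigma(v)/2^{\mathrm{lev}(v)}$ times in expectation. With valid levels, a round takes expected time $L^2\cdot\tilde O(m+n)$.

**Lemma 5.** Suppose that the levels are valid and $\rho(y)\le1/2$. Let $B=\max\{2^{j_0},8\kappa F(y)/p\}$ and $\bar F=\mathbb E\hat F(y)$. Then for all $u>0$,

$$\Pr\big[|\hat F(y)-\bar F|\ge u\big]\le2\exp\Big(-\frac{Ku^2}{8LB(2\bar F+u)}\Big).$$

Valid levels depend on the influences that we want to estimate. We find them by starting with every node light and lowering the floor one step at a time. This gives the following two theorems, which refer to the original model.

**Theorem 1.** In expected time $\tilde O(N\varepsilon^{-2}\log(1/\delta))$ we can compute numbers $\hat\sigma(v)$ such that, with probability at least $1-\delta$, $|\hat\sigma(v)-\sigma(v)|\le\varepsilon\sigma(v)$ for all $v\in V$.

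**Theorem 2.** Given any $M>0$, in expected time $\tilde O(N\varepsilon^{-3}\log(1/\delta))$ we can compute a list $\mathcal R$ of subsets of $V$ with positive weights such that each fixed $y$ with $F(y)\le M$ satisfies

$$\Pr\big[|\hat F(y)-F(y)|>\varepsilon M\big]\le\delta.$$

The cost in Theorem 2 does not depend on $M$. This is what removes (A).

### 3.3 Gradient Algorithms

We maximize $\hat g+s$, where $\hat g(x)=\hat F(h(x))$. Put $\zeta=1/\lceil100/\varepsilon\rceil$. To avoid scanning $\mathcal R$ in every iteration, we maintain an approximate gradient lazily.

**Lemma 6.** Let $y_0\le y_1\le\dots\le y_T\le(d/\zeta)y_0$ be points of $[0,1]^V$, presented one at a time. In total time $\tilde O(\|\mathcal R\|/\zeta+nT)$ we can output vectors $\theta_t$ with $0\le\theta_t\le\nabla\hat F(y_t)$ and

$$\langle\theta_t,y'-y_t\rangle\ge(1-\zeta)\hat F(y')-(1+\zeta)\hat F(y_t)\qquad\text{for all }y_t\le y'\le\mathbf 1.$$

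In each of our two cases we factor $h=H\circ\phi$ and choose an effective dimension $d^*$.

**General Case.** Here the $h_v$ are continuously differentiable. We take $\phi(x)=x$, $H=h$ and $d^*=d$. Let $T_h$ be the time to compute one $h_v$ and its gradient. Let $T_{\mathcal P}$ be the time to maximize $\langle u,x\rangle$ or $\langle u,x\rangle+s(x)$ over $\mathcal P$, given $u\ge0$.

**Independent Strategy Activation Case.** Here $\mathcal D=\mathbb R_+^d$, the cost is the 1-norm or the 2-norm, and each $q_{v,j}$ can be evaluated in constant time. Upper bounds on coordinates can be modeled by making $q_{v,j}$ eventually constant. Let $Z$ be $d$ plus the number of nonzero functions $q_{v,j}$. Let $\bar k\ge1$ be a given upper bound on $\sum_{v,j}q_{v,j}(x_j)$ over $\mathcal P$. We take

$$\phi(x)=(q_{v,j}(x_j))_{v,j},\qquad H_v(z)=1-\prod_j(1-z_{v,j}),\qquad d^*=\min\{d,\bar k\}.$$

For the personalized marketing example in the introduction, we may take $\bar k=2k$.

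**Lemma 7.** In this case, given $u\ge0$, we can maximize $\langle u,\phi(x)\rangle+s(x)$ over $\mathcal P$ within a factor $1-3\zeta$ in time $\tilde O(Z/\zeta^2)$.

Both cases use the algorithm below, with

$$T=\lceil d^*/\zeta^2\rceil,\quad\eta=(1-2\zeta)/T,\quad r_0=\lceil\log_2(4n/\zeta)\rceil,\quad I=\lceil\log_2(dn^2+1)\rceil+1.$$

The failure parameter $\delta$ is fixed in Appendix C.4 and satisfies $\log(1/\delta)=\tilde O(d^*+\ell)$.

> **Algorithm 2: $\mathsf{SplitGrad}$**
>
> 1. Let $a$ be the average of $d$ points of $\mathcal P$, the $j$-th of which maximizes coordinate $j$. Set $M\leftarrow dn^2\max_vh_v(a)+\max_{\mathcal P}s$. If $M=0$, return $a$.
> 2. Repeat $I$ times:
>    - **(a)** Build $\hat F$ by Theorem 2, with bound $3r_0M$, accuracy $\zeta/(3r_0)$ and failure parameter $\delta$.
>    - **(b)** Set $z_0=\zeta\phi(a)$. For $t=0,\dots,T-1$:
>      - obtain $\theta_t$ from Lemma 6 at $y_t=H(z_t)$, and put $u_t=\sum_v\theta_{t,v}\nabla H_v(z_t)$;
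>      - choose $x^{(t)}\in\mathcal P$ maximizing $\langle u_t,\phi(\cdot)\rangle+s(\cdot)$ within a factor $1-3\zeta$;
>      - set $z_{t+1}=z_t+\eta\,\phi(x^{(t)})$.
>    - **(c)** Set $x=2\zeta a+\eta\sum_tx^{(t)}$. If $\hat g(x)+s(x)\ge M/5$, return $x$. Otherwise halve $M$.
> 3. Return $a$.

**Lemma 8.** The point $x$ in step 2(c) lies in $\mathcal P$ and satisfies $(\hat g+s)(x)\ge(1-1/e-9\zeta)\max_{\mathcal P}(\hat g+s)$.

**Theorem 3.** In both cases, with probability at least $1-n^{-\ell}$, $\mathsf{SplitGrad}$ returns $x\in\mathcal P$ with $(g+s)(x)\ge(1-1/e-\varepsilon)\mathrm{OPT}$.

**Total Time Complexity.** Neither bound below assumes (A).

**Theorem 4.** The expected running time of $\mathsf{SplitGrad}$ is

$$\tilde O\Big(\frac{(d+\ell)N}{\varepsilon^4}+\frac{d\,(nT_h+T_{\mathcal P})}{\varepsilon^2}\Big)$$

in the general case, and

$$\tilde O\Big(\frac{(\min\{d,\bar k\}+\ell)(N+Z)}{\varepsilon^4}\Big)$$

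in the independent strategy activation case.

The same estimator also handles the discrete problem when only some nodes can be seeded.

**Corollary 1.** Given any nonempty candidate set $V_0\subseteq V$ and an integer $k\ge1$, we can maximize $\sigma(S)$ over $S\subseteq V_0$, $|S|\le k$, within a factor $1-1/e-\varepsilon$. The success probability is at least $1-n^{-\ell}$ and the expected time is $\tilde O((k+\ell)N/\varepsilon^3)$.

## 4 Lower Bound for Sampler Access

**Theorem 5.** Let $n$ be even and $40/n\le p\le1$. Consider independent cascade instances with $n$ nodes, $O(n)$ edges, two independent strategies, 1-norm cost and $\lambda=0$, under sampler access with parameter $p$. Any algorithm that returns a $0.6$-approximation with probability at least $0.9$ on all these instances draws $\Omega(n/p)$ triggering sets in expectation on one of them.

On these instances Theorem 4 gives time $\tilde O(n/p)$, so its dependence on $p$ is tight. For $p=40/n$ the lower bound is $\Omega(n^2)$, while explicit access to the same instances allows time $\tilde O(n)$.

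## 5 Conclusion and Further Work

Hypothesis (A) cannot simply be deleted when triggering sets are only sampled, but it is unnecessary when their distributions are given. In that case, the influence of every node can also be estimated with relative error in nearly linear time.

Our bounds retain a factor $d^*$, and Corollary 1 retains a factor $k$. The algorithms of [6, 7] avoid this factor when every node can be seeded. We do not know whether it can be avoided in general. We also have not optimized the powers of $1/\varepsilon$ or the logarithmic factors, and we have not tested the algorithm experimentally.

# Appendix

## A Omitted Proofs in Subsection 3.1

### A.1 Proof of Lemma 1

The set reachable from $v$ does not depend on $T_v$. Hence $\sigma(u)\ge\Pr[u\in T_v]\,\sigma(v)$ in every triggering model. Together with $\sigma(v)\ge1$, this settles sampler access.

Under explicit access, round each listed probability down to a multiple of $2^{-b}$, and delete the sets whose probability becomes zero. The two live-edge graphs can be coupled so that the new one is a subgraph of the old one and they differ with probability at most $m2^{-b}$. A nonempty $S$ therefore loses at most $nm2^{-b}\le\varepsilon/3\le(\varepsilon/3)\sigma(S)$ in influence.

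Consider a lottery of $v$ with $r$ listed sets. Partition $[0,1)$ into half-open intervals whose lengths are the probabilities of its outcomes. Build a binary tree by halving $[0,1)$ recursively until each piece lies inside one interval. An internal node has depth less than $b$ and has one of at most $r$ breakpoints in its interior. So there are at most $rb$ internal nodes.

Add the tree nodes to the network, together with one node for each listed set. Define their triggering sets as follows.

- Node $v$ always chooses the roots of all its trees.
- An internal node chooses one of its two children uniformly.
- A leaf chooses the node of its listed set, or nothing if its outcome is $\emptyset$.
- The node of a listed set chooses that set.

Reachability among the nodes of $V$ is as in the rounded model. Every edge has probability at least $1/2$, and each added node reaches its $v$ with probability at least $2^{-b}$. The total size is $O(n+mb)$. ∎

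### A.2 Proof of Lemma 2

Let $r(X)$ be the number of targets reachable from $X$. For each live-edge graph, $r$ is monotone and submodular. Let $q=\min_{a\in A}\sigma(a)$, which we may assume positive, and put $\mu=q/(5+2\ln|A|)$.

Explore forward, starting from $C=S$. A *test* takes the first untested pair $(u,v)$ with $u\in C$ and $v\notin C$, and reveals whether $u\in T_v$. If so, $v$ joins $C$. When no pair remains, $C$ is the set reachable from $S$.

Let $\mathcal F_i$ be the history of the first $i$ tests. Each test concerns a single triggering set, so the triggering sets remain independent given $\mathcal F_i$. Fix $a\in A$ and consider the martingales

$$M_i=\mathbb E[r(S)\mid\mathcal F_i],\qquad W_i=\mathbb E[r(S\cup\{a\})\mid\mathcal F_i].$$

*Step 1: comparing the increments.* Consider a test $(u,v)$ for which both answers are possible, and let $\mathbb E^-$ denote expectation after a negative answer. For $X=C$ and $X=C\cup\{a\}$, the corresponding martingale moves to $\mathbb E^-r(X)$ after a negative answer. After a positive answer it moves to $\mathbb E^-r(X\cup\{v\})$. Indeed, $r(X\cup\{v\})$ does not depend on $T_v$, and the other triggering sets have the same law after either answer.

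By monotonicity and submodularity, the gap between the two values of $W_{i+1}$ lies between zero and the gap for $M_{i+1}$. Thus

$$W_{i+1}-W_i=\gamma_i(M_{i+1}-M_i)$$

for some $\mathcal F_i$-measurable $\gamma_i\in[0,1]$.

*Step 2: a supermartingale.* Define

$$U(M,W)=(1+M/\mu)e^{\tau}-1-\tau,\qquad\tau=\frac{W_0-W}{2\mu}.$$

This is nonnegative for $M\ge0$. Let $\chi(x)=U(x,W_i+\gamma_i(x-M_i))$. For $0\le x\le\mu$,

$$\chi'(x)=\frac{e^\tau}{\mu}\Big(1-\frac{\gamma_i(1+x/\mu)}2\Big)+\frac{\gamma_i}{2\mu}\ge0,\qquad\chi''(x)=-\frac{\gamma_ie^\tau}{\mu^2}\Big(1-\frac{\gamma_i(1+x/\mu)}4\Big)\le0.$$

Consequently, if $M_i\le\mu$, then for all $x\ge0$,

$$\chi(x)\mathbf 1\{x\le\mu\}\le\chi(M_i)+\chi'(M_i)(x-M_i).$$

For $x\le\mu$ this is concavity, and for $x>\mu$ the right side is nonnegative. Taking $x=M_{i+1}$ and conditional expectations shows that $U(M_i,W_i)\mathbf 1\{\max_{j\le i}M_j\le\mu\}$ is a nonnegative supermartingale. Its initial value is at most $\sigma(S)/\mu$.

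*Step 3: a union bound.* Let $\mathcal E$ be the event that $M_i\le\mu$ for all $i$. It does not depend on $a$. On $\mathcal E\cap\{S\to a\}$, the final values satisfy $W=M\le\mu$. Since $W_0\ge q$, we then have $\tau\ge2+\ln|A|$, and so $U\ge e^\tau-1-\tau\ge|A|$. Hence

$$\Pr[\mathcal E\cap\{S\to a\}]\le\frac{\sigma(S)}{\mu|A|}.$$

Doob's maximal inequality gives $\Pr[\mathcal E^c]\le\sigma(S)/\mu$. Summing over $a$ yields $\Pr[S\to A]\le2\sigma(S)/\mu$. ∎

## B Omitted Proofs in Subsection 3.2

### B.1 Proof of Lemma 3

Draw $S\sim y$ independently of the search, and let $Y$ be the number of fragments that meet $S$. Then $\Psi_y(O,Q)=\mathbb EY$. Reveal whether $v\in S$ just before processing $v$.

Suppose that at some moment the pending set is $Q'$. To find a new node of $S$, the search needs a live path from that node to $Q'$, and this involves only memberships and triggering sets not yet revealed. Complete these with fresh copies of the revealed ones. The result is a sample of the model in which $S\to Q'$. So the conditional probability of finding a new node of $S$ is at most the unconditional probability $\Pr[S\to Q']$. In particular, $\Pr[Y\ge1]\le\Pr[S\to Q]$.

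Now consider the $i$-th fragment that meets $S$. If it is light, pause at the end of its move. If it is a heavy singleton $\{z\}$, pause after learning that $z\in S$ and before drawing $T_z$. In both cases every pending node is heavy, and so has influence at least $2^{j_0-1}$. By (2),

$$\Pr[Y\ge i+1]\le\rho(y)\Pr[Y\ge i].$$

If $y$ has a single nonzero entry, this holds because $Y\le1$. Summing over $i$ proves the first inequality. From $(\emptyset,\{t\})$ we have $\Pr[Y\ge1]=\Pr[S\to t]$, and summing over $t$ proves the second. ∎

### B.2 Proof of Lemma 4

Let $\psi$ be any nonnegative function of fragments. The *score* of a record is its weight times $\psi(R)$. Let $\Psi^j(\omega)$ be the expected sum of $\psi$ over the plain search from $\omega$, stopped at its first state of level greater than $j$.

**Claim.** $\mathsf{Split}(j,\omega)$ returns a state with the law of that stopping state, and its expected total score is $2^j\Psi^j(\omega)$.

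We use induction on $j\ge-b$ and, for fixed $j$, on the number of unprocessed nodes. If $\mathrm{lev}(\omega)>j$, nothing happens. If $\mathrm{lev}(\omega)=j$, both searches make the same move, and it is recorded with weight $2^j$. If $\mathrm{lev}(\omega)<j$, the two inner calls together have expected score $2\cdot2^{j-1}\Psi^{j-1}(\omega)$, and the second returns a state with the correct law. In the last two cases the loop continues with fewer unprocessed nodes. This proves the claim.

Stage $j$ of $\mathsf{Root}(t)$ is reached with probability $2^{-j}$, by coins independent of the search. This cancels the factor $2^j$. The stages cover consecutive portions of the plain search, which has ended after stage $J$. So the expected score of $\mathsf{Root}(t)$ is the expected sum of $\psi$ over the whole plain search.

Taking $\psi=\psi_y$ gives the formula for $\mathbb E\hat F(y)$. Taking $\psi(R)=\mathbf 1\{v\in R\}$ gives expected score $\sigma(v)$ per round. Every record containing $v$ has weight $2^{\mathrm{lev}(v)}$, which gives the stated count.

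To implement the algorithm, store $Q$ in buckets by level. Log all changes to the state, and undo them after the first inner call. Every inner call contains a move, and every move lies in at most $L$ calls. A loop test costs $O(L)$. The overhead is therefore $O(L^2)$ per move and per run of $\mathsf{Root}$. ∎

### B.3 Proof of Lemma 5

We use scores with $\psi=\psi_y$.

*Step 1: at each loop test of a call $\mathsf{Split}(j,\cdot)$ with $j>j_0$, every pending node has influence at least $p\,2^{j-2}$.* We argue by induction along the execution.

- At the start of stage $0$, the only pending node is $t$, and $\sigma(t)\ge1$.
- At the start of a later stage, or after a pair of inner calls, all pending nodes have level at least $j$. They are heavy, so validity gives the bound.
- At the start of an inner call, the bound follows from the caller's stronger bound.
- After a move, the processed node $z$ was heavy and had level $j$. By Lemma 1(b), each new pending node has influence at least $p\,\sigma(z)\ge p\,2^{j-2}$.

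*Step 2: from any loop test, the rest of that call has conditional expected score at most $B$.* If $j<j_0$, the call does nothing. If $j=j_0$, it makes at most one move, whose score is at most $2^{j_0}$. If $j>j_0$, we combine the claim in B.2, Lemma 3, inequality (2) and Step 1. They bound the expected score by

$$2^j\,\Psi_y(\omega)\le2^j\cdot2\cdot\frac{\kappa F(y)}{p\,2^{j-2}}\le B.$$

*Step 3: moments of one run.* Let $\xi_1,\xi_2,\dots$ be the scores of the successive moves of $\mathsf{Root}(t)$, padded with zeros. Let $\mathcal F_i$ be the history through move $i$. A light fragment scores at most $2^{j_0}$. A heavy fragment $\{v\}$ scores $2^{\mathrm{lev}(v)}y_v\le4\sigma(v)y_v\le4F(y)$. Hence $\xi_i\le B$.

After move $i$, the remaining execution consists of:

- the continuation of each active call from its next loop test;
- at most one second inner call, not yet started, for each active call;
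- the stages of $\mathsf{Root}$ not yet started.

There are at most $L$ tasks of each kind, and each begins at a loop test. By Step 2 and the tower property,

$$\mathbb E\Big[\sum_{i'\ge i}\xi_{i'}\,\Big|\,\mathcal F_i\Big]\le B+3LB\le\Lambda:=4LB.$$

The total score $X=\sum_i\xi_i$ satisfies $X^r\le r!\sum_{i_1\le\dots\le i_r}\xi_{i_1}\cdots\xi_{i_r}$. Condition on $\mathcal F_{i_{r-1}}$, sum over $i_r$, and repeat. This gives the energy inequality

$$\mathbb EX^r\le r!\,\Lambda^{r-1}\,\mathbb EX\qquad(r\ge1).$$

*Step 4: concentration.* We use Bernstein's inequality [21, Section 2.8] in the following form. If independent variables satisfy $\sum_i\mathbb E|X_i|^r\le\frac{r!}2\nu\Lambda^{r-2}$ for all integers $r\ge2$, then their sum deviates from its mean by at least $z$ with probability at most $2\exp(-z^2/(2\nu+2\Lambda z))$.

Apply it to the $nK$ runs of $\mathsf{Root}$, with $\nu=2\Lambda K\bar F$ and $z=Ku$. ∎

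### B.4 Proof of Theorem 1

Apply Lemma 1, and put $\delta_0=\min\{\delta,2^{-b}/n\}$. Start with $j_0=\lceil\log_2n\rceil$ and all nodes light. This assignment is valid.

In each phase, run $K$ rounds and compute $\hat F(e_v)$ for every light $v$, where $e_v$ is the unit vector of $v$. If $\hat F(e_v)\ge\frac38 2^{j_0}$ or $j_0=-b$, fix the level of $v$ permanently and set $\hat\sigma(v)=\hat F(e_v)$. Lower the levels of the other light nodes by one, and lower the floor by one. Stop after the phase with $j_0=-b$.

Suppose the current assignment is valid. By Lemmas 3 and 4, $\mathbb E\hat F(e_v)=\sigma(v)\le2^{j_0}$ for light $v$. In Lemma 5 we have $B\le8\kappa2^{j_0}/p$. So some

$$K=O\big(L\kappa\,p^{-1}\varepsilon^{-2}\log(L|V'|/\delta_0)\big)$$

makes all estimates of the phase accurate to within $\varepsilon2^{j_0}/8$, except with probability $\delta_0/L$.

When they are accurate, each lowered node has $\sigma(v)\le2^{j_0-1}$. Each fixed node has $\sigma(v)\ge2^{j_0-2}$, where in the last phase we use Lemma 1(b). Thus validity is preserved, and each output has relative error at most $\varepsilon/2$. With Lemma 1(c), the relative error in the original model is at most $\varepsilon$. There are $L$ phases, so the failure probability is at most $\delta_0$.

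A phase with valid levels takes expected time $\tilde O(K(m+n))$. By Lemma 4, invalid levels increase this bound by a factor of at most $n2^b$. They occur with probability at most $\delta_0\le2^{-b}/n$, so the expected time is as stated. ∎

### B.5 Proof of Theorem 2

Since $F\le n$, we may assume $M\le n$. Run the procedure of B.4 with failure parameter $\delta/2$. On success, its final levels satisfy $2^{\mathrm{lev}(v)-2}\le\sigma(v)\le2^{\mathrm{lev}(v)}$ for all $v\in V'$.

Set $j_0=\lceil\log_2(8\kappa M/\varepsilon)\rceil$, and raise every level below $j_0$ to $j_0$. The resulting assignment is valid, and $L=O(\log(nm/\varepsilon))$ however small $M$ is. Run $K$ rounds, and delete the nodes of $V'\setminus V$ from the fragments.

Fix $y$ with $F(y)\le M$, extended by zero to $V'$. The error has three parts.

1. The change of model contributes at most $\varepsilon M/3$, by Lemma 1(c).
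2. We have $\rho(y)\le\varepsilon/4$, so Lemmas 3 and 4 bound the bias by $\varepsilon M/3$.
3. We have $\bar F\le2M$ and $B\le16\kappa M/(\varepsilon p)$. By Lemma 5, some $K=O(L\kappa\,p^{-1}\varepsilon^{-3}\log(1/\delta))$ bounds the deviation by $\varepsilon M/3$, except with probability $\delta/2$.

The expected time is bounded as in B.4. ∎

## C Omitted Proofs in Subsection 3.3

### C.1 Proof of Lemma 6

Write $y=y_t$. Obtain $\tilde y$ by rounding each positive coordinate up to a power of $1+\zeta$, so that $y\le\tilde y\le\min\{\mathbf 1,(1+\zeta)y\}$. Maintain $\pi_R=\prod_{v\in R}(1-\tilde y_v)$, and let $\tilde\pi_R$ be $\pi_R$ rounded down to a multiple of $\zeta$. Output

$$\theta_v=\frac1{1-\tilde y_v}\sum_{R\ni v}w_R\tilde\pi_R,$$

with $\theta_v=0$ if $\tilde y_v=1$. Then $0\le\theta\le\nabla\hat F(\tilde y)\le\nabla\hat F(y)$.

Each $\tilde y_v$ changes $O(\zeta^{-1}\log(d/\zeta))$ times, and a change costs $O(1)$ for each fragment containing $v$. Each $\tilde\pi_R$ changes $O(1/\zeta)$ times, and a change costs $O(|R|)$. This gives the time bound.

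Let $y''=y'\vee\tilde y$ and $\pi''_R=\prod_{v\in R}(1-y''_v)$. If $\pi_R>0$, then

$$\tilde\pi_R\sum_{v\in R}\frac{y''_v-\tilde y_v}{1-\tilde y_v}\ge\tilde\pi_R\Big(1-\frac{\pi''_R}{\pi_R}\Big)\ge\pi_R-\pi''_R-\zeta(1-\pi''_R)=(1-\zeta)\psi_{y''}(R)-\psi_{\tilde y}(R).$$

If $\pi_R=0$, the fragment contributes nothing to $\theta$ and the last expression is negative. Multiply by $w_R$, sum over $R$, and use $y'-y\ge y''-\tilde y$. This gives

$$\langle\theta,y'-y\rangle\ge(1-\zeta)\hat F(y'')-\hat F(\tilde y).$$

Finally, $\hat F(y'')\ge\hat F(y')$ and $\hat F(\tilde y)\le(1+\zeta)\hat F(\tilde y/(1+\zeta))\le(1+\zeta)\hat F(y)$. ∎

### C.2 Proof of Lemma 7

Let $c=\|\cdot\|_r$ with $r\in\{1,2\}$. Write $\Theta(x)=\langle u,\phi(x)\rangle=\sum_j\Theta_j(x_j)$, where each $\Theta_j$ is nonnegative, nondecreasing and concave.

For each radius $\varrho\in\{\zeta k,2\zeta k,\dots,k\}$ we approximately maximize $\Theta$ subject to $\|x\|_r\le\varrho$. Substitute $\alpha_j=x_j^r$. The functions $\alpha\mapsto\Theta_j(\alpha^{1/r})$ are concave, and the constraint becomes $\sum_j\alpha_j\le\varrho^r$.

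Give every coordinate the amount $\alpha_0=\zeta\varrho^r/d$. Interpolate each function linearly between the points $\alpha_0(1+\zeta)^i$, and spend the remaining budget on the linear pieces in order of decreasing slope. This solves the interpolated problem exactly, in time $\tilde O(Z/\zeta)$.

On $[\alpha_0,\varrho^r]$, each interpolant is between $1/(1+\zeta)$ and $1$ times its function. If $\alpha$ is feasible, so is $(1-\zeta)\alpha+\alpha_0\mathbf 1$. Hence the solution is within a factor $(1-\zeta)/(1+\zeta)\ge1-2\zeta$ of the optimum for this radius.

Return the solution with the largest value of $\Theta+s$. Let $x^\circ$ maximize $\Theta+s$ over $\mathcal P$. Some radius $\varrho$ lies between $(1-\zeta)\|x^\circ\|_r$ and $(1-\zeta)\|x^\circ\|_r+\zeta k$. The point $(1-\zeta)x^\circ$ is feasible for that radius, so its solution has $\Theta\ge(1-2\zeta)(1-\zeta)\Theta(x^\circ)$. It also has $s\ge\lambda(k-\varrho)\ge(1-\zeta)s(x^\circ)$. ∎

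### C.3 Proof of Lemma 8

Every $x'\in\mathcal P$ satisfies $x'\le da$, and hence $\phi(x')\le d\,\phi(a)$. It follows that $z_0\le z_t\le(d/\zeta)z_0$ and $y_t\le(d/\zeta)y_0$, so Lemma 6 applies. In the independent case we also have $z_t\le(1-\zeta)\mathbf 1$.

Put $f=\hat F\circ H$, which is monotone and DR-submodular, and define the nondecreasing sequence

$$\Phi_t=f(z_t)+\eta\sum_{i<t}s(x^{(i)}).$$

The point $x$ is a convex combination of points of $\mathcal P$. Since $\phi$ and $s$ are concave and nonnegative, $\phi(x)\ge z_T$ and $(\hat g+s)(x)\ge\Phi_T$. Let $x^\circ$ maximize $\hat g+s$, with value $W$. We may assume $\Phi_T\le W$.

By (1) and monotonicity, $\langle\nabla H_v(z_t),\phi(x^\circ)\rangle\ge H_v(z_t\vee\phi(x^\circ))-H_v(z_t)$. Lemma 6 with $y'=H(z_t\vee\phi(x^\circ))$ then gives

$$\langle u_t,\phi(x^\circ)\rangle+s(x^\circ)\ge(1-\zeta)W-(1+\zeta)\Phi_t\ge W-\Phi_t-2\zeta W.$$

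Since $0\le u_t\le\nabla f(z_t)$, the choice of $x^{(t)}$ implies

$$\langle\nabla f(z_t),\phi(x^{(t)})\rangle+s(x^{(t)})\ge W-\Phi_t-5\zeta W.\tag{3}$$

On the other hand, (1) gives

$$\Phi_{t+1}-\Phi_t\ge\eta\big(\langle\nabla f(z_{t+1}),\phi(x^{(t)})\rangle+s(x^{(t)})\big).\tag{4}$$

We claim that there are numbers $E_t\ge0$ with $\eta\sum_tE_t\le\zeta W$ and

$$\Phi_{t+1}-\Phi_t\ge\eta\big((1-6\zeta)W-\Phi_t-E_t\big).\tag{5}$$

If $d^*=d$, take $E_t=d\,\langle\nabla f(z_t)-\nabla f(z_{t+1}),\phi(a)\rangle$. Then (5) follows from (3) and (4). The sum telescopes, and by (1),

$$\eta\sum_tE_t\le\frac{\eta d}\zeta\langle\nabla f(z_0),z_0\rangle\le\zeta f(z_0)\le\zeta W.$$

If $d^*=\bar k<d$, each partial derivative of $f$ is a nonnegative combination of products of distinct factors $1-z_{v,j}$. In one step, such a product is multiplied by at least

$$1-\sum_{v,j}\frac{\eta\,q_{v,j}(x_j^{(t)})}{\zeta}\ge1-\frac{\eta\bar k}\zeta\ge1-\zeta.$$

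So $\nabla f(z_{t+1})\ge(1-\zeta)\nabla f(z_t)$, and (5) holds with $E_t=0$.

Iterating (5) gives $(1-6\zeta)W-\Phi_T\le e^{-(1-2\zeta)}W+\zeta W\le(1/e+3\zeta)W$. ∎

### C.4 Proof of Theorem 3

Put $\Gamma=(1+\log_{1+\zeta}(d/\zeta))^d$ if $d^*=d$, and $\Gamma=(n+1)^{9r_0\bar k}$ otherwise. The algorithm uses $\delta=1/(n^\ell I(\Gamma+1))$.

**Lemma 9.** Let $M\ge\mathrm{OPT}$. There is a deterministic set $\mathcal Y$ of at most $\Gamma$ points, each with $F(y)\le3r_0M$, that has the following property. If $|\hat F-F|\le\zeta M$ on $\mathcal Y$, then $\hat g(x)\le g(x)+3\zeta M$ for all $x\in\mathcal P$ with $x\ge\zeta a$.

*Proof.* Since $s\ge0$ on $\mathcal P$, we have $g\le M$ there.

Suppose first that $d^*=d$. Consider the points $x^-$ that are dominated by a point of $\mathcal P$ and whose coordinates have the form $x_j^-=\zeta a_j(1+\zeta)^{i_j}$, with integers $0\le i_j\le\log_{1+\zeta}(d/\zeta)$. Let $\mathcal Y$ consist of their images $h(x^-)$. Each $x$ in the statement satisfies $x^-\le x\le(1+\zeta)x^-$ for one of them. Hence

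$$\hat g(x)\le(1+\zeta)\hat g(x^-)\le(1+\zeta)(g(x)+\zeta M)\le g(x)+3\zeta M.$$

Now suppose that $d^*=\bar k<d$. Put $\tau_v=\min\{1,M/\sigma(v)\}$. Let $\mathcal Y$ consist of the vectors $Y\in\prod_v\{0,\tau_v\}$ with at most $9r_0\bar k$ nonzero entries and $F(Y)\le3r_0M$.

Fix $y=h(x)$ with $x\in\mathcal P$. Then $y_v\le\tau_v$, because $y_v\sigma(v)\le F(y)\le M$. Round $y$ to a random $Y\in\prod_v\{0,\tau_v\}$ with independent coordinates and $\mathbb EY=y$. By multilinearity, $\mathbb EF(Y)=F(y)$ and $\mathbb E\hat F(Y)=\hat F(y)$.

For any set $R$, the number $z=\sum_{v\in R}y_v$ is at most $\bar k$, so $\psi_y(R)\ge1-e^{-z}\ge z/(1+\bar k)$. Applying this to the RR sets gives $\sum_vy_v\sigma(v)\le(1+\bar k)M$. The expected support size of $Y$ is therefore at most

$$\sum_vy_v\big(1+\sigma(v)/M\big)\le3\bar k.$$

We next use a simple tail bound. Suppose a monotone subadditive function of the support of $Y$ has mean at most $\mu$, and is at most $\mu$ on singletons. Then it exceeds $3r_0\mu$ with probability at most $2^{-r_0}$. To see this, reveal the coordinates in order, and close a block as soon as its own value exceeds $2\mu$. Every block has value at most $3\mu$. By Markov's inequality, each further block closes with conditional probability at most $1/2$. The value can exceed $3r_0\mu$ only if $r_0$ blocks close.

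Apply this to $F(Y)$ with $\mu=M$, and to the support size with $\mu=3\bar k$. We obtain $\Pr[Y\notin\mathcal Y]\le2\cdot2^{-r_0}\le\zeta/(2n)$. Each $\tau_ve_v$ lies in $\mathcal Y$, so we always have $\hat F(Y)\le\sum_v\hat F(\tau_ve_v)\le2nM$. Therefore

$$\hat F(y)\le F(y)+\zeta M+2nM\cdot\frac{\zeta}{2n}=F(y)+2\zeta M.\qquad∎$$

We now prove the theorem. On $\mathcal P$ we have $g\le d\,g(a)\le dn^2\max_vh_v(a)$. Also, $\mathrm{OPT}$ is at least $\max_vh_v(a)$ and at least $\max_{\mathcal P}s$. So initially

$$\mathrm{OPT}\le M\le(dn^2+1)\mathrm{OPT}.$$

The case $M=0$ is trivial. Consider a repetition with $M\ge\mathrm{OPT}$, and let $x^*$ be optimal. By Theorem 2 and a union bound, $\hat F$ is accurate to within $\zeta M$ on $\mathcal Y\cup\{h(x^*)\}$, except with probability $n^{-\ell}/I$. In that case, Lemmas 8 and 9 give

$$(1-1/e)\mathrm{OPT}-10\zeta M\le(\hat g+s)(x)\le(g+s)(x)+3\zeta M.$$

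If $(\hat g+s)(x)<M/5$, the left inequality and $\zeta\le0.01$ give $\mathrm{OPT}<M/2$. Halving therefore preserves $M\ge\mathrm{OPT}$, and the algorithm returns within $I$ repetitions.

If $(\hat g+s)(x)\ge M/5$, the right inequality gives $\mathrm{OPT}\ge M/6$. Hence

$$(g+s)(x)\ge(1-1/e)\mathrm{OPT}-13\zeta M\ge(1-1/e-78\zeta)\mathrm{OPT}.$$

Since $78\zeta\le\varepsilon$, a union bound over the repetitions completes the proof. ∎

### C.5 Proofs for Time Complexity (Theorem 4 and Corollary 1)

There are $I=\tilde O(1)$ repetitions. In each, Theorem 2 bounds both the expected sampling time and $\mathbb E\|\mathcal R\|$ by $\tilde O((d^*+\ell)N/\varepsilon^3)$. By Lemma 6, maintaining the gradient takes expected time $\tilde O((d^*+\ell)N/\varepsilon^4+nT)$.

There are $T=O(d^*/\varepsilon^2)$ iterations. The remaining work in an iteration is $O(nT_h+T_{\mathcal P})$ in the general case. In the independent case it is $\tilde O(n+Z/\varepsilon^2)$, by Lemma 7 and the identity $\partial H_v/\partial z_{v,j}=(1-H_v)/(1-z_{v,j})$.

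Step 1 costs $O(nT_h+dT_{\mathcal P})$ in the general case. In the independent case $a=(k/d)\mathbf 1$, and it costs $O(n+Z)$. Adding these terms proves Theorem 4.

For Corollary 1, we have $1\le\mathrm{OPT}\le n$, so we run the same halving loop from $M=n$. Apply Theorem 2 with accuracy $\zeta$ and a union bound over the at most $(n+1)^k$ feasible sets. Replace step 2(b) by the greedy algorithm for weighted maximum coverage, restricted to $V_0$. It has ratio $1-1/e$ and runs in time $\tilde O(n+\|\mathcal R\|)$ with a heap. The halving argument of C.4 then applies unchanged. ∎

## D Proof of Theorem 5

Write $n=2r+2$. The nodes are $s_1,s_2$, $u_1,\dots,u_r$ and $t_1,\dots,t_r$. All edges $(u_i,t_1)$ and $(t_i,t_{i+1})$ have probability $1$. Among the $2r$ edges $(s_j,u_i)$, one uniformly random edge $(s_{j^*},u_{i^*})$ has probability $p$, and the others have probability $0$.

Let $h_{s_j}(x)=1-e^{-x_j}$, let all other activation functions vanish, and let $k=0.1$. With $D=p(r+1)\ge20$,

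$$g(x)=h_{s_1}(x)+h_{s_2}(x)+D\,h_{s_{j^*}}(x).$$

Thus $\mathrm{OPT}\ge0.95Dk$. A feasible $x$ with $x_{j^*}\le k/2$ has $g(x)\le k+Dk/2\le0.55Dk<0.6\,\mathrm{OPT}$.

Truncate the algorithm so that it outputs $0$ whenever it would draw more than $r/(4p)$ samples. Compare its run with a null run in which every sample of every $T_{u_i}$ is empty. The null run is independent of $(i^*,j^*)$, so it samples $T_{u_{i^*}}$ at most $1/(4p)$ times in expectation. The two runs can therefore be coupled to differ with probability at most $1/4$.

The output of the null run has $x_{j^*}\le k/2$ with probability at least $1/2$. So the truncated algorithm succeeds with probability at most $3/4$. The original algorithm must then draw more than $r/(4p)$ samples with probability at least $0.15$. Hence its expected number of samples is $\Omega(n/p)$ on some instance. ∎
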